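\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\QM}[1]{\operatorname{QM}[#1]}
\newcommand{\nint}[1]{\langle #1\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Two integer quantifiers are universal]
{Semi-infinite optimization with two integer quantifiers is universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider compact sets $K$ cut out by polynomial inequalities $g_j(x,y)\ge0$ that have rational coefficients and are imposed for all $y\in\Z^m$. Hu, Klep and Nie gave a Positivstellensatz and a convergent Moment-SOS hierarchy for such sets. We determine, for every $m$, which numbers this hierarchy can converge to.

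Our main result is that for $m=2$ the projections of the sets $K$ are exactly the effectively compact sets. A single auxiliary real variable suffices. The proof stores an infinite computation in an Engel series, and it does not use the undecidability of Hilbert's tenth problem.

Second, the optimal values are exactly the real algebraic numbers when $m=1$, and exactly the left computably enumerable reals when $m\ge2$. For $m=1$, feasibility is decidable and the hierarchy has a computable rate of convergence. For $m=2$ both statements fail, even with one decision variable.

Third, we deduce that no algorithm approximates the critical determinant of a semialgebraic subset of the plane.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A universal quantifier lets one polynomial stand for infinitely many constraints. Let $x=(x_1,\dots,x_n)$ and $y=(y_1,\dots,y_m)$. A tuple $g=(g_1,\dots,g_s)$ of polynomials in $(x,y)$ and a closed set $Q\subseteq\R^m$ define
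\begin{equation}\label{eq:K}
K=\{x\in\R^n:\ g_1(x,y)\ge0,\dots,g_s(x,y)\ge0\quad\forall y\in Q\}.
\end{equation}
Hu, Klep and Nie \cite{HKN} extended Putinar's Positivstellensatz to these sets. They derived semidefinite relaxations whose values $\gamma_k$ increase to the optimal value of the semi-infinite program
\begin{equation}\label{eq:SIP}
f_{\min}=\min\{f(x):\ x\in K\}.
\end{equation}
Related certificates for matrix constraints and for Jensen-type polynomials are given in \cite{GW,GGL}. A distinctive feature of \cite{HKN} is that $Q$ need not be semialgebraic. Its opening examples use one integer quantifier, and its theorems cover $Q=\Z^m$ for every $m$. Here are two such sets, with the constraint $0\le x\le1$ understood.
\begin{itemize}
\item For $Q=\Z$, the polynomial $(yx-1)((y+1)x-1)$ defines $\{0,1,\frac12,\frac13,\dots\}$.
\item For $Q=\Z^2$ and $y=(p,q)$, the polynomial $q^2\big(25q^2(qx-p)^2-1\big)$ defines an uncountable set of badly approximable numbers.
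\end{itemize}

Suppose the data are rational. Without quantifiers, $f_{\min}$ is algebraic, feasibility is decidable \cite{BPR}, and Putinar's theorem has explicit degree bounds \cite{NS,BM}. This paper asks what remains of these facts for $Q=\Z^m$. Which numbers are limits of the hierarchy, which sets can be described, and how do the answers depend on $m$?

For large $m$, undecidability is to be expected. The constraint $P(y)^2-1\ge0$ holds on $\Z^m$ exactly when the integer polynomial $P$ has no integer zero, so Matiyasevich's theorem \cite{Mat} applies. The same theorem underlies the undecidability of the truncated moment problem on $\Z^m$ in large dimension \cite{Zd}. This route needs as many quantifiers as Hilbert's tenth problem needs integer unknowns. That number is eleven in \cite{Sun21}, nine in \cite{Sun26a}, and five in work of Sun and Xie reported in \cite{Sun26b}. The route cannot reach $m=2$ unless Diophantine equations in two unknowns are undecidable, which is not expected.

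Closer to our setting, the method of Matiyasevich and Robinson \cite{MR74} defines every computably enumerable set by a formula $\exists b\,\exists c\,\forall y\,(P\ge0)$; see \cite[Theorem~2.4]{SunMix}. There $b$ and $c$ are unbounded integers. In \eqref{eq:SIP} the decision variables range over a compact set, and we will see that one universal quantifier is then decidable.

\subsection*{Contributions}
We show that the whole transition occurs between one and two quantifiers.

Our first contribution is a representation theorem. A compact set is \emph{effectively compact} if a program can list open rational boxes whose union is its complement. Theorem~\ref{thm:main} writes every effectively compact set $C\subseteq\R^n$ as
\[
C=\{x\in\R^n:\ \exists\,\xi\in[0,1]\ \ \forall (p,q)\in\Z^2\quad g(x,\xi,p,q)\ge0\}
\]
for a tuple $g$ of rational polynomials. No other compact sets have this form, even with more variables and more quantifiers.

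Our second contribution concerns \eqref{eq:SIP}. Theorems~\ref{thm:one}, \ref{thm:values} and \ref{thm:rate} give the following picture, for rational data with an explicit ball constraint.
\begin{center}
\smallskip
\begin{tabular}{lll}
\hline
 & $m=1$ & $m\ge2$\\ \hline
optimal values & all real algebraic numbers & all left-c.e.\ reals\\
feasibility & decidable & undecidable for $n=1$\\
minimizers & an algebraic one exists & none need be computable\\
rate of $\gamma_k\to f_{\min}$ & computable & no computable bound\\ \hline
\end{tabular}
\smallskip
\end{center}

Our third contribution is to the geometry of numbers. No algorithm distinguishes the planar semialgebraic sets of critical determinant $1$ from those of critical determinant at least $2$ (Corollary~\ref{cor:lattice}).

The idea of the proof is to force $\xi$ to be an Engel series $\sum_k t_k^{-3}$, with $t_{k+1}$ close to $t_k^N$. The digits of $t_{k+1}-t_k^N$ in base $t_k$ hold the state of a machine at time $k$. The \emph{unreduced} fractions $p/q$ equal to the $k$th partial sum have all multiples of $t_k^3$ as denominators. They let us compare two consecutive states modulo $1$. Every other fraction is too far from $\xi$ to violate a constraint.

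Several devices are borrowed. Using a universal quantifier to say that an interval contains no integer goes back to \cite{MR74}, and products over conjugates are used to remove radicals in \cite{MR75}. The simulation of machines by piecewise affine maps is standard \cite{KCG}, and perturbed versions are studied in \cite{AB}. Rational approximations to a fixed irrational are used for coding in \cite{HNP}, with several alternating blocks of quantifiers.

Section~\ref{sec:pre} collects background. Sections~\ref{sec:one} and~\ref{sec:two} treat one and two integer quantifiers. Section~\ref{sec:SIP} gives the applications, and Section~\ref{sec:con} lists some open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
For $a\in\R$, the distance from $a$ to $\Z$ is written $\nint a$. We abbreviate ``computably enumerable'' to c.e. A point of $\R^n$ is \emph{computable} if a program approximates it to any requested accuracy. A real number $\alpha$ is \emph{left-c.e.} if $\{c\in\Q:c<\alpha\}$ is c.e. A \emph{description} of an effectively compact set consists of a bound for the set and a program listing the boxes. See \cite{Wei} for background. We freely use Tarski's decision procedure for semialgebraic sets defined over $\Q$ \cite{BPR}.

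\begin{assum}\label{ass}
The quantifier set is $Q=\Z^m$. The polynomials $f$ and $g_j$ have rational coefficients, and one of the $g_j$ is $c-x_1^2-\dots-x_n^2$ with $c>0$.
\end{assum}

\subsection{The Moment-SOS hierarchy}
Let $\nu$ be the probability measure on $\Z^m$ with $\nu(\{y\})=3^{-m}2^{-|y_1|-\dots-|y_m|}$. Its moments are computable rational numbers. It integrates $e^{|y_i|/2}$, so it satisfies the Carleman condition. Put $g_0=1$. The quadratic module $\QM{g,\nu}$ consists of the finite sums of polynomials
\[
\int P(x,y)^2g_j(x,y)\,\dd\nu(y),\qquad P\in\R[x,y],\quad 0\le j\le s.
\]
Its truncation $\QM{g,\nu}_{2k}$ uses only those terms in which $P^2g_j$ has degree at most $2k$ in $x$ and at most $2k$ in $y$. For $2k\ge\max\{2,\deg f\}$, let $\gamma_k$ be the infimum of $\mathcal L(f)$ over the linear functionals $\mathcal L$ with $\mathcal L(1)=1$ that are nonnegative on $\QM{g,\nu}_{2k}$. The ball constraint makes $\QM{g,\nu}$ archimedean. When $K\ne\varnothing$ it also makes $\gamma_k$ finite, and Tarski's procedure computes $\gamma_k$.

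\begin{theorem}[{\cite[Theorems~3.4 and~5.2]{HKN}}]\label{thm:HKN}
Under Assumption~\ref{ass}, every polynomial that is positive on $K$ lies in $\QM{g,\nu}$. If $K\neq\varnothing$, then $\gamma_k$ increases to $f_{\min}$.
\end{theorem}

The following restrictions hold for every $m$.

\begin{prop}\label{prop:upper}
Under Assumption~\ref{ass}, every coordinate projection of $K$ is effectively compact. If $K\ne\varnothing$, then $f_{\min}$ is left-c.e.
\end{prop}

\begin{proof}
For an integer $B\ge1$, let $K^B$ be defined by the constraints with $y\in\Z^m\cap[-B,B]^m$. These compact semialgebraic sets decrease to $K$. Hence a closed set misses $K$ if and only if it misses some $K^B$. For closed semialgebraic sets over $\Q$, this is a c.e.\ condition. Apply it to the preimages of closed rational boxes and to the sets $\{f\le c\}$ with $c\in\Q$.
\end{proof}

\section{One integer quantifier}\label{sec:one}

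For $m=1$, the set $K$ can also be exhausted from inside.

\begin{theorem}\label{thm:one}
Suppose Assumption~\ref{ass} holds with $m=1$. Then it is decidable whether $K=\varnothing$. If $K\ne\varnothing$, then \eqref{eq:SIP} has a minimizer with algebraic coordinates, and $f_{\min}$ can be computed from $(f,g)$ to any accuracy.
\end{theorem}

\begin{proof}
The set
\[
K_B=\{x\in K^B:\ g(x,y)\ge0\text{ for all real $y$ with }|y|\ge B\}
\]
is compact and semialgebraic over $\Q$, and $K_B\subseteq K\subseteq K^B$. A univariate polynomial that is nonnegative on $\Z$ is nonnegative outside a bounded interval. So the sets $K_B$ increase to $K$. To decide feasibility, increase $B$ until $K^B=\varnothing$ or $K_B\ne\varnothing$.

Let $K\ne\varnothing$. For large $B$ the set $K_B$ contains a minimizer. The minimizers in $K_B$ then form a nonempty semialgebraic set over $\Q$, and such a set has an algebraic point. Finally, $\min_{K^B}f\le f_{\min}\le\min_{K_B}f$. Both bounds are computable and tend to $f_{\min}$.
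\end{proof}

The last assertion cannot be improved to exact computation.

\begin{example}
Applying the first example of Section~\ref{sec:intro} to each coordinate gives $K=\{0,1,\frac12,\dots\}^n$. For an integer polynomial $P$ in $n$ variables, let
\[
f=(x_1\cdots x_n)^{2\deg P+1}\big(P(x_1^{-1},\dots,x_n^{-1})^2-1\big).
\]
Then $f_{\min}<0$ if $P$ has a zero in positive integers, and $f_{\min}=0$ otherwise. By \cite{Mat}, no algorithm tells these cases apart.
\end{example}

\section{Two integer quantifiers}\label{sec:two}

This section proves the converse of the first part of Proposition~\ref{prop:upper} for $m=2$. We write $y=(p,q)$.

\begin{theorem}\label{thm:main}
From a description of an effectively compact set $C\subseteq\R^n$, one can compute tuples $g$ and $g^\circ$, satisfying Assumption~\ref{ass} with $m=2$, that have the following properties.
\begin{enumerate}[(i)]
\item The tuple $g$ defines a set $K\subseteq\R^n\times(0,1)$ whose projection to $\R^n$ is $C$.
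\item The tuple $g^\circ$ defines a set $K^\circ\subseteq(0,1)$ that is empty if and only if $C$ is empty. If $K^\circ$ contains a computable number, then $C$ contains a computable point.
\end{enumerate}
\end{theorem}

After a rational affine change of coordinates, we may assume $C\subseteq[\frac14,\frac34]^n$. Throughout this section, $x$ ranges over $[0,1]^n$.

\subsection{From programs to strict linear inequalities}
A \emph{rule} $\Phi(x,a,a')$, with $a,a'\in\R^e$, is a formula built by ``and'' and ``or'' from inequalities $\lambda(x,a,a')>0$, where each $\lambda$ is affine with rational coefficients. It holds \emph{with margin $\mu$} if it is true when every $\lambda>0$ is replaced by $\lambda\ge\mu$. A \emph{chain} for $(\Phi,x)$ is a sequence $a_0,a_1,\dots$ in $(-2,2)^e$ such that $\Phi(x,a_k,a_{k+1})$ holds for all $k$. The chain is \emph{wide} if it lies in $[-1,1]^e$ and $\Phi(x,a_k,a_{k+1})$ holds with margin $4^{-k-2}$ for all $k$.

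\begin{lemma}\label{lem:rule}
One can compute a rule $\Phi^\circ$ that does not involve $x$, and a rule $\Phi$ obtained from it by adding inequalities, such that:
\begin{enumerate}[(a)]
\item If $x\in C$, then $(\Phi,x)$ has a wide chain.
\item In any chain for $\Phi^\circ$, the vectors $\chi_k$ of the first $n$ coordinates satisfy $\|\chi_k-\bar\chi\|_\infty\le2^{2-k}$ for some $\bar\chi\in C$. In a chain for $(\Phi,x)$ we have $\bar\chi=x$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first build an exact system. Take a counter machine \cite{Min} that never halts and lists open boxes, with dyadic vertices in $(0,1)^n$, that miss $C$ and cover $[\frac14,\frac34]^n\setminus C$. Give it a read-only input $\chi\in\R^n$ and a real register $o$. The instructions $o\leftarrow0$, $o\leftarrow o/2$ and $o\leftarrow(1+o)/2$ can write any dyadic number of $(0,1)$ into $o$. Allow nondeterministic jumps, and assertions $\chi_i\le o$ and $\chi_i\ge o$. A false assertion ends the run.

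The machine begins by asserting $\chi\in[\frac14,\frac34]^n$. For each listed box $\prod_i(\alpha_i,\alpha_i')$, it chooses one of the inequalities $\chi_i\le\alpha_i$ or $\chi_i\ge\alpha_i'$ and asserts it. Thus it has an infinite run if and only if $\chi\in C$.

Encode a configuration by a vector $v$ with entries in $[0,1]$. The entries are $o$ and the numbers $2^{-c}$, where $c$ is the instruction label or the value of a counter. Let $v^*$ encode the initial configuration. Every transition is a conjunction of affine inequalities $\lambda(\chi,v,v')\ge0$. For instance, an increment uses $v_i'=v_i/2$, a zero test uses $v_i=1$, and a decrement uses $v_i\le\frac12$ and $v_i'=2v_i$. Let $S(\chi,v,v')$ be the disjunction of all transitions. The sequences that start at $v^*$ and obey $S$ are exactly the runs. Let $S_\delta$ be obtained from $S$ by replacing each $\lambda\ge0$ with $\lambda+\delta>0$.

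Errors accumulate under $S_\delta$, so we add a timer $\rho$ that restarts the machine from time to time. Put $a=(\chi,v,\delta,\rho)$. The rule $\Phi^\circ$ requires
\[
0<\delta'<\delta/2,\qquad \rho>0,\qquad \|\chi'-\chi\|_\infty<\delta,
\]
together with one of the alternatives
\begin{align*}
\text{(step)}\qquad & S_\delta(\chi,v,v'),\quad 2\rho<\rho'<4\rho;\\
\text{(restart)}\qquad & \rho>\tfrac14,\quad \rho'<\delta,\quad \|v'-v^*\|_\infty<\delta.
\end{align*}
The rule $\Phi$ also requires $\|x-\chi\|_\infty<\delta$.

(a) Fix an infinite run on the input $x$. Let $\chi_k=x$, $\delta_k=4^{-k-1}$, $v_0=v^*$ and $\rho_0=\frac14$. If $\rho_k\le\frac13$, advance along the run and put $\rho_{k+1}=3\rho_k$. Otherwise return to $v^*$ and put $\rho_{k+1}=\delta_k/2$. Then $\delta_k\le\rho_k\le1$, and move $k$ holds with margin $\delta_k/4$.

(b) In any chain we have $0<\delta_k<2^{1-k}$. So $\chi_k$ converges at the stated rate to some $\bar\chi$, and $\bar\chi=x$ under $\Phi$. There are infinitely many restarts, since steps double $\rho$ and $0<\rho_k<2$. If move $k$ is a restart, then $\rho_{k+1}<2^{1-k}$. The next $l$ moves are therefore steps whenever $4^l2^{1-k}\le\frac14$.

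By a diagonal argument, there is a sequence of restart times $k\to\infty$ along which $v_{k+1+l}$ converges to some $v^{(l)}$ for every $l\ge0$. Then $v^{(0)}=v^*$. Since $\delta_k\to0$ and $S$ is a finite disjunction of closed conditions, $S(\bar\chi,v^{(l)},v^{(l+1)})$ holds for all $l$. This is an infinite run, so $\bar\chi\in C$.
\end{proof}

\subsection{Tests modulo one}
A \emph{torus rule} $\Psi$ is a finite conjunction of tests
\begin{equation}\label{eq:test}
\nint{\ell_j(x,\theta,\theta')}>\beta_j,\qquad
\ell_j=\sum_{i=1}^d\big(b_{ji}\theta_i+b'_{ji}\theta_i'\big)+c_j(x).
\end{equation}
Here $b_{ji},b'_{ji}\in\Z$, the function $c_j$ is affine with rational coefficients, and $\beta_j\in\Q\cap(0,\frac12)$. An \emph{orbit} for $(\Psi,x)$ is a sequence $\theta^0,\theta^1,\dots$ in $\R^d$ such that every triple $(x,\theta^k,\theta^{k+1})$ passes all tests. It is \emph{$\eps$-wide} if $\nint{\ell_j(x,\theta^k,\theta^{k+1})}\ge\beta_j+\eps4^{-k}$ for all $j,k$. Only the classes of the $\theta^k$ modulo $\Z^d$ matter.

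\begin{lemma}\label{lem:torus}
From a rule $\Phi$ one can compute a torus rule $\Psi$, an integer $W$ and a rational $\eps>0$ such that:
\begin{enumerate}[(a)]
\item If $(\Phi,x)$ has a wide chain, then $(\Psi,x)$ has an $\eps$-wide orbit.
\item If $(\theta^k)$ is an orbit for $(\Psi,x)$ in $[-\frac12,\frac12)^d$, then the first $e$ coordinates of the vectors $4W\theta^k$ form a chain for $(\Phi,x)$.
\end{enumerate}
If $\Phi$ does not involve $x$, neither does $\Psi$.
\end{lemma}

\begin{proof}
Write $\Phi$ as $\bigvee_{l=1}^h\bigwedge_i(\lambda_{li}>0)$. Clearing denominators does not decrease margins, so we assume the $\lambda_{li}$ have integer coefficients. Choose an integer $\Gamma$ with $|\lambda_{li}|\le\Gamma-1$ on $[0,1]^n\times[-2,2]^{2e}$. Append coordinates $\sigma_1,\dots,\sigma_h$ to $a$, put $d=e+h$, and impose
\begin{equation}\label{eq:select}
\sigma_l\notin[0,1],\qquad \sigma_1+\dots+\sigma_h>0,\qquad \lambda_{li}+\Gamma(1-\sigma_l)>0\qquad\text{for all }l,i.
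\end{equation}
These conditions force $\sigma_l>1$ for some $l$, so they imply $\Phi$. Conversely, suppose the $l$th conjunction holds with margin $\mu\le1$. Put $\eta=\mu/(2h\Gamma)$, $\sigma_l=1+\eta$, and $\sigma_{l'}=-\eta$ for $l'\ne l$. Then each condition in \eqref{eq:select} holds with slack at least $\eta$.

Let $W\ge2$ be an integer that bounds the absolute values of the left sides in \eqref{eq:select} on $[0,1]^n\times[-2,2]^{2d}$. On this box each condition reads $\Lambda\notin[c-b,c+b]$, where $\Lambda$ is its left side and the interval is $[0,1]$ or $[-W,0]$. Since $|\Lambda-c|\le2W$, the condition is equivalent to
\[
\nint{(\Lambda-c)/(4W)}>b/(4W).
\]
This has the form \eqref{eq:test} in the variables $\theta=(a,\sigma)/(4W)$. Let $\Psi$ consist of these tests and the tests $\nint{\theta_i-\frac12}>\frac12-\frac1{2W}$. The latter say that $4W\theta\in(-2,2)^d$ when $\theta$ is reduced to $[-\frac12,\frac12)^d$. This proves (b). Taking $\mu=4^{-k-2}$ at move $k$ proves (a), with $\eps=1/(128h\Gamma W)$.
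\end{proof}

\subsection{Forbidden intervals}
We will require that the denominator $q$ avoid certain intervals whose endpoints are algebraic functions of the error $u=\xi-p/q$. The next lemma expresses this by polynomials in $q$ and $r=q\xi-p$.

\begin{lemma}\label{lem:poly}
Let $L,H$ be positive integers with $L$ odd, let $\kappa>0$ be rational, and let $A,B\in\Q[x][\zeta,\zeta^{-1}]$. One can compute $G_1,\dots,G_L\in\Q[x,q,r]$ that vanish when $qr=0$ and have the following properties when $qr\ne0$. Put $u=r/q$, and evaluate $A$ and $B$ at the real number $\zeta=u^{-1/L}$.
\begin{enumerate}[(a)]
\item If some $G_i<0$, then $|u|<2\kappa$ and $q$ lies strictly between $A$ and $B$.
\item If $0<u\le\kappa/2$ and $A+u^H\le q\le B-u^H$, then some $G_i<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Compute an integer $c\ge1$ such that $(A-B)^2\le c|u/\kappa|^c$ whenever $|u|\ge2\kappa$ and $x\in[0,1]^n$. Choose an integer $J\ge H$ with $2^{2J-c}\ge c$ and $L4^{H-J}<\kappa^{2H}$. For $1\le i\le L$, put
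\[
\varphi_i(x,q,\zeta)=(q-A)(q-B)+i\,(\zeta^{-L}/\kappa)^{2J}.
\]
If $|u|\ge2\kappa$, the second term is at least $(A-B)^2$, so $\varphi_i\ge0$. Also $\varphi_i\ge0$ if $q$ is not strictly between $A$ and $B$. Under the hypothesis of (b), the first term is at most $-u^{2H}$ and the second is less than $u^{2H}$, so every $\varphi_i$ is negative.

The product $P_i=\prod_{\omega^L=1}\varphi_i(x,q,\omega\zeta)$ has rational coefficients and is invariant under $\zeta\mapsto\omega\zeta$. Hence $P_i\in\Q[x,q,u,u^{-1}]$. Substitute $u=r/q$ and multiply by a large even power of $qr$. This gives a polynomial $G_i$ divisible by $qr$.

Since $L$ is odd, the factors with $\omega\ne1$ come in complex conjugate pairs. So $G_i<0$ implies $\varphi_i<0$, which proves (a). At a given point, each of these $L-1$ factors is a nonconstant affine function of $i$, so it vanishes for at most one $i$. For some $i\le L$ none of them vanishes, which proves (b).
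\end{proof}

\subsection{Storing an orbit in one real number}
The following is the main step.

\begin{prop}\label{prop:engel}
From a torus rule $\Psi$ and a rational $\eps>0$, one can compute a closed interval $I\subseteq(0,1)$ with rational endpoints and a tuple $G$ in $\Q[x,q,r]$ such that
\begin{equation}\label{eq:KG}
K=\{(x,\xi)\in[0,1]^n\times I:\ G(x,q,q\xi-p)\ge0\quad\forall(p,q)\in\Z^2\}
\end{equation}
has the following properties.
\begin{enumerate}[(a)]
\item If $(x,\xi)\in K$, then $(\Psi,x)$ has an orbit of rational vectors that is computable from $\xi$.
\item If $(\Psi,x)$ has an $\eps$-wide orbit, then $(x,\xi)\in K$ for some $\xi$.
\end{enumerate}
If $\Psi$ does not involve $x$, neither does $G$.
\end{prop}

We first give the construction. Put
\[
N=2d+13,\qquad L=3N^2,\qquad H=2N,\qquad z=\zeta^N,\qquad \tau=\zeta^{N^2},
\]
so that $u=\zeta^{-L}=\tau^{-3}$. Define the following Laurent polynomials in $\zeta$:
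\begin{gather*}
M=\tau+\tfrac13\tau^{4-3N},\qquad D=\tau^{d+8-4N},\\
E_i=\frac{N}{N-3-i}\,z^3\zeta^{N-3-i},\qquad F_i=\frac{N}{N-i}\,z^{N-i}\qquad(1\le i\le d),\\
T_j=\tau+\sum_{i=1}^d\big(b_{ji}E_i+b_{ji}'F_i\big)+c_j(x)z^3,\qquad R_j=z^3(\beta_j+\zeta^{-1}).
\end{gather*}
Below, the constants in $O(\cdot)$ and the thresholds implied by the word ``large'' depend only on $\Psi$ and $\eps$. They come from Taylor's formula for fixed power functions and can be computed. Fix a large integer $t_0$ divisible by $N!$. Let $G$ consist of the polynomials that Lemma~\ref{lem:poly} gives for the intervals
\begin{align}
&(M-\tfrac23z^3,\,M-D)\ \text{ and }\ (M+D,\,M+\tfrac23z^3), &&\text{with }\kappa=t_0^{-6},\label{eq:int1}\\
&(T_j-R_j,\,T_j+R_j)\ \text{ for every }j, &&\text{with }\kappa=t_0^{-4N}.\label{eq:int2}
\end{align}
All the endpoints are $\tau(1+O(|\zeta|^{-1}))$ for large $|\zeta|$. Finally, let
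\[
I=\big\{\xi>t_0^{-3}:\ |(\xi-t_0^{-3})^{-1/3}-t_0^N|\le t_0^{d+5}\big\}.
\]

The intervals \eqref{eq:int1} make the series for $\xi$ continue, by the next lemma.

\begin{lemma}\label{lem:next}
Let $\tau$ and $t$ be large real numbers, and put $u'=\tau^{-3}-t^{-3}$.
\begin{enumerate}[(a)]
\item If $|t-M|\le2D$, then $u'>0$ and $|(u')^{-1/3}-t^N|\le t^{d+5}$.
\item If $u'>0$ and $|(u')^{-1/3}-t^N|\le2t^{d+3}$, then $|t-M|\le D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Either hypothesis gives $t=\tau(1+O(\tau^{3-3N}))$. In case (b) this follows from $\tau=t(1+t^3u')^{-1/3}$. Hence $u'=3\tau^{-4}(t-\tau)(1+O(\tau^{3-3N}))$, and so
\[
t^{3N}u'=1+3\tau^{3N-4}(t-M)+O(\tau^{3-3N}).
\]
In case (a) the right side is $1+O(t^{d+4-N})$, so $(u')^{-1/3}=t^N+O(t^{d+4})$. In case (b) the left side is $1+O(\tau^{d+3-N})$, so $t-M=O(\tau^{d+7-4N})$. In both cases a spare power of $\tau$ absorbs the constant.
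\end{proof}

Call a pair $(t,t')$ of positive integers a \emph{link} if
\[
N!\mid t,\qquad t^3\mid t',\qquad |t'-t^N|\le2t^{d+5}.
\]
Its \emph{content} is the vector $\Theta(t,t')\in\Q^d$ with entries $\Theta_i(t,t')=(t'-t^N)\,t^{-3-i}$. The intervals \eqref{eq:int2} read the contents of two consecutive links from the single number $\tau$.

\begin{lemma}\label{lem:read}
Let $(t_-,t)$ and $(t,t')$ be links with $t_-$ large, and let $|\tau-t'|\le1$. Then
\begin{align*}
T_j/t^3&\equiv\ell_j\big(x,\Theta(t_-,t),\Theta(t,t')\big)+O(t_-^{-3})\pmod 1,\\
R_j/t^3&=\beta_j+t_-^{-1}+O(t_-^{-3}).
\end{align*}
\end{lemma}

\begin{proof}
Let $b$ be large, $|c-b^N|\le3b^{d+5}$ and $1\le l\le N$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\frac Nl\,c^{l/N}=\frac Nl\,b^l+(c-b^N)\,b^{l-N}+O(b^{-3}),
\end{equation}
because the remainder has order $b^{l+2d+10-2N}=b^{l-N-3}$.

First take $(b,c,l)=(t,\tau,N-i)$ and divide by $t^3$. The first term on the right becomes an integer, since $N!\mid t$. Thus
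\[
F_i/t^3\equiv\Theta_i(t,t')+O(t^{-3})\pmod1.
\]
Next, $d+5-N\le-9$ gives $\zeta=t^{1/N}(1+O(t^{-9}))$ and $z=t(1+O(t^{-9}))$. Using \eqref{eq:taylor} with $(b,c,l)=(t_-,t,N-3-i)$, we get
\[
E_i/t^3=\frac{N}{N-3-i}\,t^{(N-3-i)/N}+O(t^{-8})\equiv\Theta_i(t_-,t)+O(t_-^{-3})\pmod1.
\]
Also $\tau/t^3\equiv O(t^{-3})$ modulo $1$, because $t^3\mid t'$. The first formula follows, since $b_{ji}$ and $b'_{ji}$ are integers. The second follows from the estimate for $z$ and from $\zeta=t_-(1+O(t_-^{-9}))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:engel}]
Given $\xi$ and integers $t_0,\dots,t_k$, we write
\[
\xi_k=t_0^{-3}+\dots+t_k^{-3},\qquad u_k=\xi-\xi_k,\qquad \tau_k=u_k^{-1/3}.
\]
\emph{At level $k$} means that $\zeta,z,\tau,M,D,T_j,R_j$ are evaluated at $u=u_k$.

(a) Let $(x,\xi)\in K$. We construct $t_1,t_2,\dots$ such that consecutive terms form links and
\begin{equation}\label{eq:ind}
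u_k>0,\qquad|\tau_k-t_k^N|\le t_k^{d+5}.
\end{equation}
For $k=0$, \eqref{eq:ind} says that $\xi\in I$. Suppose $t_0,\dots,t_k$ have been found, and work at level $k$. Since $t_k^3\xi_k\in\Z$, every positive multiple $q$ of $t_k^3$ gives a point $(p,q)=(q\xi_k,q)\in\Z^2$ with $\xi-p/q=u_k$.

Let $t_{k+1}$ be a multiple of $t_k^3$ nearest to $M$. By \eqref{eq:ind},
\[
|t_{k+1}-M|\le\tfrac12t_k^3\le\tfrac23z^3-u_k^H,\qquad u_k^H\le D,\qquad u_k\le2t_k^{-3N}\le\tfrac12t_0^{-6}.
\]
If $|t_{k+1}-M|\ge2D$, then by Lemma~\ref{lem:poly}(b) a constraint from \eqref{eq:int1} fails at $q=t_{k+1}$. Hence $|t_{k+1}-M|<2D$. In particular $|t_{k+1}-\tau_k|\le1$, so $(t_k,t_{k+1})$ is a link. Lemma~\ref{lem:next}(a) now gives \eqref{eq:ind} for $k+1$.

Put $\theta^k=\Theta(t_k,t_{k+1})$. For $k\ge1$ we have $u_k\le2t_1^{-3N}\le\frac12t_0^{-4N}$. Apply Lemma~\ref{lem:poly}(b) to \eqref{eq:int2} at level $k$. It shows that no multiple of $t_k^3$ lies within distance $R_j-u_k^H$ of $T_j$. By Lemma~\ref{lem:read},
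\[
\nint{\ell_j(x,\theta^{k-1},\theta^k)}\ge\beta_j+t_{k-1}^{-1}-O(t_{k-1}^{-3})>\beta_j.
\]
So $(\theta^k)$ is an orbit. It is computable from $\xi$, because $t_{k+1}$ is obtained by approximating $\tau_k$ to within $1$ and rounding to the nearest multiple of $t_k^3$.

(b) Let $(\theta^k)$ be an $\eps$-wide orbit, reduced to $[0,1)^d$. Define
\[
w_k=\sum_{i=1}^d\lfloor t_k\theta^k_i\rfloor\,t_k^{i-1},\qquad t_{k+1}=t_k^N+w_kt_k^3,\qquad \xi=\sum_{k\ge0}t_k^{-3}.
\]
Then $0\le w_k<t_k^d$, so $(t_k,t_{k+1})$ is a link. Modulo $1$, the entry $\Theta_i(t_k,t_{k+1})=w_k/t_k^i$ is within $1/t_k$ of $\theta_i^k$. We also have
\[
t_{k+1}^{-3}<u_k<t_{k+1}^{-3}+2t_{k+1}^{-3N}<2t_{k+1}^{-3}.
\]
Therefore $|\tau_k-t_{k+1}|\le1$ and $|\tau_k-t_k^N|\le2t_k^{d+3}$ for all $k$. In particular $\xi\in I$.

Suppose that a constraint in \eqref{eq:KG} fails at $(p,q)\in\Z^2$. We first show that $p/q$ is a partial sum. By Lemma~\ref{lem:poly}, $q\ne0$ and $u=\xi-p/q$ satisfies $0<|u|<2t_0^{-6}$. Moreover $q$ lies strictly between the endpoints of the corresponding interval, so $|q|\le2|\tau|$ for $\tau=u^{-1/3}$. Since $\tau^2/8\ge t_0^3$, there is $k\ge0$ with $t_k^3\le\tau^2/8<t_{k+1}^3$. If $p/q\ne\xi_k$, then
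\[
\frac1{2|\tau|t_k^3}\le\frac1{|q|t_k^3}\le\Big|\frac pq-\xi_k\Big|\le|u|+u_k\le|\tau|^{-3}+2t_{k+1}^{-3}.
\]
Multiplying by $|\tau|t_k^3$ gives $\frac12\le\frac18+6t_k^3t_{k+1}^{-3/2}$. This is false, because $t_{k+1}\ge t_k^N$. Hence $p/q=\xi_k$ and $u=u_k$.

For $l<k$ we have $t_l^3\mid t_k$, so every prime factor of $t_k$ divides $t_k/t_l$. Thus the integer $t_k^3\xi_k=1+\sum_{l<k}(t_k/t_l)^3$ is coprime to $t_k$, and $q$ is a multiple of $t_k^3$. It remains to exclude these multiples at level $k$.

Consider \eqref{eq:int1}. Lemma~\ref{lem:next}(b), with $t=t_{k+1}$ and $u'=u_{k+1}$, gives $|t_{k+1}-M|\le D$. Every other multiple of $t_k^3$ has distance at least $t_k^3-D>\frac23z^3$ from $M$. So neither open interval contains $q$.

Consider \eqref{eq:int2}. At level $0$ these constraints hold, because $u_0>(2t_0^N)^{-3}\ge2t_0^{-4N}$. At level $k\ge1$, Lemma~\ref{lem:read} and the wideness of the orbit give
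\[
\nint{T_j/t_k^3}-R_j/t_k^3\ \ge\ \eps4^{1-k}-O(t_{k-1}^{-1}).
\]
The right side is positive, since $t_{k-1}\ge4^{k-1}t_0$ and $t_0$ is large. So these intervals do not contain $q$ either. This contradiction shows that $(x,\xi)\in K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Apply Lemma~\ref{lem:torus} to the rule $\Phi$ of Lemma~\ref{lem:rule}, and then apply Proposition~\ref{prop:engel}. Let $g$ consist of the constraints in \eqref{eq:KG}, including the bounds on $x$ and $\xi$, and a redundant ball constraint. If $x\in C$, there is a wide chain, hence an $\eps$-wide orbit, hence a point $(x,\xi)\in K$. If $(x,\xi)\in K$, there is an orbit, hence a chain, hence $x\in C$. This proves (i).

For (ii), do the same with $\Phi^\circ$ and omit $x$. We obtain
\begin{equation}\label{eq:K0}
K^\circ=\{\xi\in I:\ G(q,q\xi-p)\ge0\quad\forall(p,q)\in\Z^2\}.
\end{equation}
If $C\ne\varnothing$, then $\Phi^\circ$ has a wide chain, so $K^\circ\ne\varnothing$. From any $\xi\in K^\circ$ one can compute a rational orbit, and hence a rational chain. By Lemma~\ref{lem:rule}(b), this chain approximates a point of $C$ with known error bounds. \qed

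\begin{remark}
The proof of Proposition~\ref{prop:engel}(a) uses only points with $p,q>0$. Theorem~\ref{thm:main} therefore also holds when $p$ and $q$ range over the positive integers.
\end{remark}

\section{Semi-infinite optimization}\label{sec:SIP}

We now determine the possible limits of the hierarchy in Theorem~\ref{thm:HKN}.

\begin{theorem}\label{thm:values}
Fix $m$, and consider the feasible programs \eqref{eq:SIP} that satisfy Assumption~\ref{ass}. If $m=1$, their optimal values are exactly the real algebraic numbers. If $m\ge2$, their optimal values are exactly the left-c.e.\ reals, and each of these occurs with $n=2$ and $f=x_1$.
\end{theorem}

\begin{proof}
For $m=1$, the optimal value is algebraic by Theorem~\ref{thm:one}. Conversely, a real algebraic number is cut out by its minimal polynomial and an isolating interval.

For $m\ge2$, the optimal value is left-c.e.\ by Proposition~\ref{prop:upper}. Conversely, let $\alpha$ be left-c.e.\ and let $b>\alpha$ be an integer. Then $C=[\alpha,b]$ is effectively compact, and the set $K$ of Theorem~\ref{thm:main}(i) satisfies $\min_Kx_1=\alpha$. For $m>2$, add quantified variables that do not occur in $g$.
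\end{proof}

For instance, $\pi$, Euler's constant and every halting probability are optimal values of programs with two real variables and two integer quantifiers. For the negative results, one real variable is enough.

\begin{theorem}\label{thm:rate}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}[(i)]
\item For $m=1$ and $K\ne\varnothing$, one can compute from $(f,g)$ and $j\ge1$ an order $k$ with $f_{\min}-\gamma_k\le1/j$.
\item For $m=2$ and $n=1$, it is undecidable whether $K=\varnothing$, or equivalently whether $-1\in\QM{g,\nu}$. This remains true when the number and the degrees of the $g_i$ are bounded by a suitable absolute constant.
\item For $m=2$ and $n=1$, there is a tuple $g$ for which $K\subseteq(0,1)$ is nonempty and contains no computable number. For this $g$ and $f=x$, no computable function $k(j)$ satisfies $f_{\min}-\gamma_{k(j)}\le1/j$ for all $j\ge1$. Nor does one satisfy $f-f_{\min}+1/j\in\QM{g,\nu}_{2k(j)}$ for all $j\ge1$.
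\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{thm:one}, we can compute a rational $c$ with $f_{\min}-1/j\le c<f_{\min}$. Search for $k$ with $\gamma_k\ge c$. The search ends by Theorem~\ref{thm:HKN}.

(ii) The set $C=\{0\}\cup\{1/j:\text{ the $j$th program never halts}\}$ is effectively compact. Take its tuple from Theorem~\ref{thm:main}(i) and substitute $x=1/j$. The resulting system in the one variable $\xi$ is infeasible exactly when the $j$th program halts.

(iii) We recall the classical construction of an effectively compact set without computable points (cf.\ \cite{Spe}). For each $j\ge1$, ask the $j$th program for a rational approximation with error at most $2^{-j-3}$. If it returns a number, remove from $[0,1]$ the open interval of radius $2^{-j-2}$ around that number. The removed intervals have total length at most $\frac12$ and contain every computable number. Apply Theorem~\ref{thm:main}(ii) to the remaining set, and let $K=K^\circ$.

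Since $f_{\min}\in K$, it is not computable. The sequence $\gamma_k$ is computable, so it has no computable rate of convergence. Finally, $f-f_{\min}+1/j\in\QM{g,\nu}_{2k}$ implies $f_{\min}-\gamma_k\le1/j$.
\end{proof}

Thus the Positivstellensatz of \cite{HKN} has no computable degree bound for $Q=\Z^2$, even for one fixed subset of the line and for linear polynomials.

\subsection{Admissible lattices}
A lattice in $\R^2$ is \emph{admissible} for an open set $S$ if none of its nonzero points lies in $S$. The \emph{critical determinant} $\Delta(S)\in[0,\infty]$ is the infimum of the determinants of the admissible lattices \cite{Cas}. The constraints in \eqref{eq:K0} are conditions on the points of the lattice $\Lambda_\xi=\{(q,q\xi-p):p,q\in\Z\}$. This gives the following consequence.

\begin{corollary}\label{cor:lattice}
Consider the open semialgebraic sets $S\subseteq\R^2$, defined over $\Q$, for which $\Delta(S)=1$ or $\Delta(S)\ge2$. No algorithm decides which of the two cases holds.
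\end{corollary}

\begin{proof}
Given a program, let $C=\varnothing$ if it halts and $C=\{\frac12\}$ otherwise. A description of $C$ can be computed from the program. Take $I$ and $G$ as in \eqref{eq:K0}. The closed set
\[
Z=\bigcup_{\xi\in I}\Lambda_\xi=\bigcup_{q\in\Z}\{q\}\times(qI+\Z)
\]
meets the open disk $U$ of radius $3$ about the origin in finitely many points and segments. Put $S=(U\setminus Z)\cup\bigcup_i\{G_i<0\}$. For $\xi\in I$, the lattice $\Lambda_\xi$ has determinant $1$, and it is admissible if and only if $\xi\in K^\circ$. So it suffices to show that every admissible lattice $\Lambda$ with $\det\Lambda<2$ equals $\Lambda_\xi$ for some $\xi\in I$.

We have $\Lambda\cap U\subseteq Z$, so all nonzero vectors of $\Lambda$ have length at least $1$. The lengths of a reduced basis have product at most $\frac2{\sqrt3}\det\Lambda<3$. Hence this basis lies in $U$, and so in $Z$. The first coordinates of $\Lambda$ therefore form a group $h\Z$ with $h$ a positive integer. The points of $\Lambda$ on the second axis are the multiples of $(0,c)$, where $hc=\det\Lambda<2$. Since $(0,c)\in\Lambda\cap U\subseteq Z$, the number $c$ is an integer, and so $h=c=1$. Thus $\Lambda=\Lambda_\xi$ with $\xi\in[0,1)$. Finally, $(1,\xi)\in Z$ gives $\xi\in I$.
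\end{proof}

\section{Conclusions and Discussions}\label{sec:con}

The hierarchy of \cite{HKN} converges for every lattice $Q=\Z^m$, but what it computes depends sharply on $m$. With one quantifier its limit is algebraic and its error can be certified. With two quantifiers every effectively compact set is the projection of a feasible set (Theorem~\ref{thm:main}). Every left-c.e.\ real is then a limit (Theorem~\ref{thm:values}), and no general stopping rule exists (Theorem~\ref{thm:rate}).

Several questions are left open. We do not know whether the auxiliary variable in Theorem~\ref{thm:main}(i) can be removed. Our constraints are nonconvex and of very high degree, so it is natural to ask which optimal values occur for $Q=\Z^2$ when $g$ is linear in $x$, or has low degree in $y$. The order in Theorem~\ref{thm:rate}(i) comes from an unbounded search, and we have no explicit bound for it. Finally, the sets in Corollary~\ref{cor:lattice} are not star bodies, and our method does not decide whether the critical determinant of a semialgebraic star body is computable.

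\begin{thebibliography}{99}

\bibitem{AB} E.~Asarin and A.~Bouajjani, Perturbed Turing machines and hybrid systems, \emph{Proc.\ 16th IEEE Symposium on Logic in Computer Science} (2001), 269--278.

\bibitem{BM} L.~Baldi and B.~Mourrain, On the effective Putinar's Positivstellensatz and moment approximation, \emph{Math.\ Program.} 200 (2023), 71--103.

\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{Cas} J.~W.~S.~Cassels, \emph{An Introduction to the Geometry of Numbers}, Springer, 1959.

\bibitem{GGL} F.~Guo, Y.~Guo and G.~Li, Theorems of the alternative and nonnegativity certificates for systems of Jensen-type polynomials with universal quantifiers, arXiv:2611.23656.

\bibitem{GW} F.~Guo and J.~Wang, Positivstellens\"atze for polynomial matrices with universal quantifiers, arXiv:2501.03470.

\bibitem{HNP} P.~Hieronymi, D.~Nguyen and I.~Pak, Presburger arithmetic with algebraic scalar multiplications, arXiv:1805.03624.

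\bibitem{HKN} X.~Hu, I.~Klep and J.~Nie, Positivstellens\"atze and moment problems with universal quantifiers, arXiv preprint, January 2024.

\bibitem{KCG} P.~Koiran, M.~Cosnard and M.~Garzon, Computability with low-dimensional dynamical systems, \emph{Theoret.\ Comput.\ Sci.} 132 (1994), 113--128.

\bibitem{Mat} Yu.~Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press, 1993.

\bibitem{MR74} Yu.~Matiyasevich and J.~Robinson, Two universal 3-quantifier representations of recursively enumerable sets (Russian), in \emph{Theory of Algorithms and Mathematical Logic}, Moscow, 1974, 112--123.

\bibitem{MR75} Yu.~Matiyasevich and J.~Robinson, Reduction of an arbitrary Diophantine equation to one in 13 unknowns, \emph{Acta Arith.} 27 (1975), 521--553.

\bibitem{Min} M.~Minsky, \emph{Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.

\bibitem{NS} J.~Nie and M.~Schweighofer, On the complexity of Putinar's Positivstellensatz, \emph{J.~Complexity} 23 (2007), 135--150.

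\bibitem{Spe} E.~Specker, Der Satz vom Maximum in der rekursiven Analysis, in \emph{Constructivity in Mathematics}, North-Holland, 1959, 254--265.

\bibitem{Sun21} Z.-W.~Sun, Further results on Hilbert's tenth problem, \emph{Sci.\ China Math.} 64 (2021), 281--306.

\bibitem{SunMix} Z.-W.~Sun, Mixed quantifier prefixes over Diophantine equations with integer variables, arXiv:2103.08302.

\bibitem{Sun26a} Z.-W.~Sun, On Hilbert's tenth problem over the integers with few unknowns, arXiv:2609.01594.

\bibitem{Sun26b} Z.-W.~Sun, 27 unknowns for Hilbert's tenth problem over the rationals, arXiv:2610.20691.

\bibitem{Wei} K.~Weihrauch, \emph{Computable Analysis}, Springer, 2000.

\bibitem{Zd} $\Sigma^0_1$-completeness of the truncated $\Z^d$-moment problem, arXiv:2612.27057.

\end{thebibliography}

\end{document}
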